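\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\ufp}{ufp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\title{Breakdown probability of randomized CholeskyQR\\ for sparse matrices}
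\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how often randomized CholeskyQR2 survives an input whose
Gram matrix is numerically singular, and how the answer depends on sparsity.
We fix the number of columns and let the sketch size and the precision grow.
The probability of completion then approaches the probability that an explicit
Gaussian matrix is positive definite. This holds for deterministic rounding to
nearest, without a probabilistic model of rounding errors. It gives the exact
threshold for breakdown, and it shows that a single tiny singular value is
survived at least half of the time. With $k$ tiny singular values and at most
$r\ge2$ non-zero elements in each row, the probability of completion is
$e^{-\Theta(k)}$ for the best inputs and $e^{-\Theta(k\min(k,r))}$ for the
worst, with absolute constants. Thus sparse rows protect the algorithm although
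the sketch is dense. Sparse columns give no such protection.
\end{abstract}

\section{Introduction}
We first recall the algorithm. For $X\in\R^{m\times n}$ of rank $n$,
CholeskyQR computes the Cholesky factor $R$ of $X^{\top}X$ and returns
$Q=XR^{-1}$. CholeskyQR2 does this twice. Guan and Fan \cite{GF} compress the
input of the first pass with a Gaussian sketch $\Omega\in\R^{s\times m}$,
$n\le s\le m$, which gives Algorithm~\ref{alg}. We say that it
\emph{completes} if all pivots in both Cholesky factorizations are positive,
and that it \emph{breaks down} otherwise.

\begin{algorithm}[ht]
\caption{$[Q,R]=\mbox{RCholeskyQR2}(X)$}
\label{alg}
\begin{algorithmic}[1]
\STATE $A=\Omega X$,
\STATE $G=A^{\top}A$,
\STATE $Y=\mbox{Cholesky}(G)$,
\STATE $W=XY^{-1}$,
\STATE $[Q,Z]=\mbox{CholeskyQR}(W)$,
\STATE $R=ZY$.
\end{algorithmic}
\end{algorithm}

\subsection{Development of the analysis of breakdown}
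Let $\uu$ be the unit roundoff. Demmel \cite{Demmel} showed that the smallest
eigenvalue of the diagonally scaled matrix decides whether Cholesky
factorization completes, except in a narrow window around zero. CholeskyQR2 is
known to complete when $\kappa_2(X)$ is below a multiple of $(mn\uu)^{-1/2}$
\cite{Yamamoto}. The guarantee for RCholeskyQR2 in \cite{GF} requires
$\kappa_2(X)$ to be below a multiple of $(s\uu)^{-1/2}$. Larger condition
numbers are usually handled by changing the algorithm, through a shift
\cite{Shifted}, a stable factorization of the sketch
\cite{Novel,Balabanov,Higgins,GI,BMM}, or other preconditioners \cite{LF}. See
\cite{EKN} for a recent survey. These analyses give sufficient conditions for
completion. Success rates outside such conditions have been measured in
\cite{GF,RCLUPPr}, but we know of no theorem that determines them.

Probabilistic rounding error analysis usually postulates that rounding errors
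are independent or mean independent. Under such models, Higham and Mary
\cite{HM} and Fang and Chen \cite{FC} showed that a sum of $s$ random terms has
an error of order $s^{3/2}\uu$ if the terms have non-zero mean, and of order
$s\uu$ otherwise. Osinsky et al.\ \cite{Osinsky} model the backward error of
Cholesky factorization by a Gaussian matrix. The actual error distribution of a
single operation on random data is derived in \cite{DSC}.

In random matrix theory, a $k\times k$ matrix from the Gaussian orthogonal
ensemble (GOE) is positive definite with probability $3^{-k^2/4+o(k^2)}$
\cite{BG,DM}. Sparse random matrices with a positive diagonal are studied in
\cite{CR}. The matrices that arise below are centered, have unequal variances,
and are compressed to an arbitrary subspace, so these results do not cover them.

\subsection{Our question and contributions}
One experiment in \cite{GF} is our starting point. On a stack of arrowhead
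matrices with $\kappa_2(X)=1.3\cdot10^{9}>\uu^{-1/2}$, CholeskyQR2 always
fails, while RCholeskyQR2 succeeds in $12$ of $30$ runs. The same paper reports
that sparse inputs can tolerate worse conditioning than dense ones. We ask:
\begin{quote}
What is the probability that RCholeskyQR2 completes when $\kappa_2(X)$ exceeds
$\uu^{-1/2}$? Can it depend on the sparsity of $X$, given that $\Omega X$ is
dense?
\end{quote}

Theorem~\ref{thm:law} answers the first part. The sketch makes the rounding
error in $G$ asymptotically Gaussian. Its entries are independent, and their
standard deviations are proportional to the entries of $\abs{X^{\top}X}$, up to
an explicit factor that depends on the significand. The error therefore
inherits the sparsity pattern of $X^{\top}X$, and the algorithm completes when
this error leaves $X^{\top}X$ positive definite.

Theorem~\ref{thm:sparse} answers the second part. Suppose that $X$ has $k$ tiny
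singular values and at most $r$ non-zero elements in each row. In the limit,
the probability of completion lies between
\[
 e^{-3k\min(k,r)}\qquad\text{and}\qquad e^{-k/24},
\]
whatever the value of $n$. Both exponents are attained up to absolute
constants.

The statements about floating-point arithmetic are limit theorems. Their
hypothesis on the precision is not met by double precision at practical sizes;
see Section~\ref{sec:scope}. The two Gaussian inequalities behind
Theorem~\ref{thm:sparse} are non-asymptotic.

\subsection{Outline and notations}
Section~\ref{sec:pre} collects known results. Section~\ref{sec:main} contains
the theorems and their proofs. Section~\ref{sec:disc} gives consequences and
comparisons, Section~\ref{sec:ex} constructs the extremal inputs, and
Section~\ref{sec:concl} concludes.

We write $\norm{\cdot}$ for the $2$-norm, $\norm{\cdot}_F$ for the Frobenius
norm, and $\succ,\succeq$ for the Loewner order. The columns of $X$ are
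$x_1,\dots,x_n$, and $e_p$ is a coordinate vector. For $z\ne0$ we put
$\ufp(z)=2^{\lfloor\log_2\abs z\rfloor}$ and $\ulp(z)=2\uu\ufp(z)$, and both
vanish at $0$. The floating-point numbers are equally spaced between
consecutive points of $\cP=\{0\}\cup\{\pm2^{e}:e\in\mathbb Z\}$. Constants in
$O(\cdot)$ depend only on $n$. The symbols $O_P$ and $o_P$ denote bounds in
probability. A probability is \emph{negligible} if it tends to zero faster than
every power of $1/s$.

\section{Some results from the literature}
\label{sec:pre}

\subsection{Lemmas on rounding errors}
Let $\gamma_n=n\uu/(1-n\uu)$.

\begin{lemma}[Products and triangular systems {\cite[Chs.~3, 8]{Higham}}]
\label{lem:basic}
An inner product of length $n$, summed in any order, satisfies
$\abs{\fl(x^{\top}y)-x^{\top}y}\le\gamma_n\abs x^{\top}\abs y$. If $Y$ is
triangular of order $n$ and $W=XY^{-1}$ is computed by substitution, then
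$\abs{WY-X}\le\gamma_n\abs W\abs Y$.
\end{lemma}

\begin{lemma}[Cholesky factorization {\cite{Demmel}, \cite[Ch.~10]{Higham}}]
\label{lem:chol}
Let $n(n+1)\uu\le1/64$, let $G$ be symmetric with positive diagonal, and put
$S=\diag(G_{ii}^{-1/2})$. If $\lambda_{\min}(SGS)>2n(n+1)\uu$, then Cholesky
factorization of $G$ completes. Whenever it completes, the computed factor
satisfies $\norm{S(Y^{\top}Y-G)S}\le2n(n+1)\uu$. In particular, it breaks down
if $\lambda_{\min}(SGS)<-2n(n+1)\uu$.
\end{lemma}

\begin{lemma}[One pass of CholeskyQR \cite{Yamamoto}]
\label{lem:cqr}
If $64\kappa_2(W)^2(mn+n(n+1))\uu\le1$, then CholeskyQR completes on
$W\in\R^{m\times n}$ and
$\norm{Q^{\top}Q-I}\le5\kappa_2(W)^2(mn+n(n+1))\uu$.
\end{lemma}

\subsection{Lemmas on equidistribution and Gaussian measures}
Put $\chi(y)=\exp(2\pi\sqrt{-1}\,y)$. The \emph{discrepancy} of a random vector
in $(\R/\mathbb Z)^2$ is the supremum, over all boxes, of the absolute
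difference between the probability of the box and its area.

\begin{lemma}[Erd\H os--Tur\'an--Koksma inequality \cite{DT}]
\label{lem:etk}
For every integer $m\ge1$, the discrepancy of $(y,y')$ is at most an absolute
constant times
\[
 \frac1m+\sum_{0<\max(\abs h,\abs{h'})\le m}
 \frac{\abs{\E\chi(hy+h'y')}}{\max(1,\abs h)\max(1,\abs{h'})}.
\]
\end{lemma}

\begin{lemma}[Martingale central limit theorem {\cite[Ch.~3]{HH}}]
\label{lem:mclt}
For each $s$, let $\xi_1,\dots,\xi_s$ be martingale differences in a fixed
Euclidean space. If $\sum_l\E[\xi_l\xi_l^{\top}\mid\cF_{l-1}]$ tends in
probability to a constant matrix $S$ and $\sum_l\E\norm{\xi_l}^4\to0$, then
$\sum_l\xi_l$ tends in distribution to $\mathcal N(0,S)$.
\end{lemma}

\begin{lemma}[Gaussian inequalities {\cite{Gross}, \cite[Ch.~5]{BLM}}]
\label{lem:gauss}
Let $g$ be a standard Gaussian vector.
\begin{enumerate}[(a)]
\item If $f\in C^1$ and $\E f(g)^2=1$, then
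$\E f(g)^2\log f(g)^2\le2\E\norm{\nabla f(g)}^2$.
\item If $f$ is $\ell$-Lipschitz and $y>0$, then
$\Prob(f(g)\le\E f(g)-y)\le\exp(-y^2/(2\ell^2))$.
\end{enumerate}
\end{lemma}

We also use Bernstein's inequality, the Berry--Esseen theorem, and Dirichlet's
theorem: for $d$ real numbers and an integer $J\ge1$, some integer
$q\in[1,J^d]$ multiplies each of them to within $1/J$ of an integer.

\section{Analysis of breakdown of RCholeskyQR2 for sparse matrices}
\label{sec:main}

\subsection{Settings}
Define
\[
 D=\diag(\norm{x_1},\dots,\norm{x_n}),\qquad C=D^{-1}X^{\top}XD^{-1},
 \qquad \nu=\uu\sqrt s.
\]
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $C$, and put
$\sigma=\sqrt{\lambda_1}$. Then $1/\kappa_2(X)\le\sigma\le1$.

\begin{assumption}[The arithmetic]
\label{as:arith}
All operations are binary, rounded to nearest with ties to even, and free of
overflow and underflow. The entries of $X$ are floating-point numbers. The
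entries of $\Omega$ are independent $\mathcal N(0,1/s)$ variables, stored as
$\fl(\Omega)$. Each entry of $A$ is a sum of rounded products in any order
fixed in advance, and zeros may be skipped. Each entry of $G$ is computed by
the usual loop
\begin{equation}\label{eq:loop}
 S_0=0,\qquad S_l=\fl\bigl(S_{l-1}+\fl(A_{li}A_{lj})\bigr),\qquad G_{ij}=S_s.
\end{equation}
The other steps use any implementation covered by
Lemmas~\ref{lem:basic}--\ref{lem:cqr}.
\end{assumption}

\begin{assumption}[The regime]
\label{as:regime}
We fix $n\ge2$ and consider any sequence of problems $(X,m,s,\uu)$ with
\[
 s\to\infty,\qquad m\ge s,\qquad \sigma\ge m^{35}\uu.
\]
\end{assumption}

The last condition holds if $\kappa_2(X)\le m^{-35}\uu^{-1}$, and it implies
$\uu\le m^{-35}$. Since the sequence is arbitrary, the error terms in
Theorem~\ref{thm:law} are uniform over all admissible $X$, $m$ and $\uu$. We
write $\Pc(X)$ for the probability that Algorithm~\ref{alg} completes. The only
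source of randomness is $\Omega$.

\begin{definition}[The limiting error matrix]
\label{def:N}
For $z\ne0$ with significand $\mu=\abs z/\ufp(z)\in[1,2)$, let
\[
 w(z)=\frac{7\mu-6}{21\mu^3},
\]
and let $w(0)=1/21$. Let $N$ be the symmetric $n\times n$ matrix whose entries
$N_{ij}$, $i\le j$, are independent centered Gaussian variables with variances
\[
 \beta_{ij}^2=w(x_i^{\top}x_j)\,C_{ij}^2.
\]
\end{definition}

The function $w$ is smallest at $\mu=1$ and largest at $\mu=9/7$, so
\begin{equation}\label{eq:w}
 \frac1{21}\le w\le\frac{49}{729}<\frac32\cdot\frac1{21}.
\end{equation}

\subsection{Theoretical results}

\begin{theorem}[The probability of completion]
\label{thm:law}
Under Assumptions~\ref{as:arith} and~\ref{as:regime},
\begin{equation}\label{eq:law}
 \Pc(X)=\Prob(C+\nu N\succ0)+o(1).
\end{equation}
Moreover, with probability $\Pc(X)-o(1)$ the algorithm completes and
\begin{equation}\label{eq:acc}
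 \norm{Q^{\top}Q-I}\le5s\bigl(mn+n(n+1)\bigr)
 \Bigl(\uu+\frac{\uu^2}{\sigma^2}\Bigr),\qquad
 \norm{QR-X}\le\sqrt s\,\uu\norm X.
\end{equation}
\end{theorem}

We say that $X$ has \emph{numerical corank $k$} if $\lambda_k/\nu\to0$ and
$\lambda_{k+1}/\nu\to\infty$. This is the meaning of ``$k$ tiny singular
values'' in the introduction.

\begin{theorem}[The probability of completion for sparse matrices]
\label{thm:sparse}
Let Assumptions~\ref{as:arith} and~\ref{as:regime} hold, and fix $1\le k<n$.
\begin{enumerate}[(i)]
\item If $\lambda_{k+1}/\nu\to\infty$ and every row of $X$ has at most $r$
non-zero elements, then
\[
 \Pc(X)\ge\exp\bigl(-3k\min(k,r)\bigr)-o(1).
\]
Here $r$ may be replaced by $\rho=\max_i\sum_jC_{ij}^2$, which is at most $r$.
\item If $\lambda_k/\nu\to0$, then $\Pc(X)\le\exp(-k/24)+o(1)$.
\item Let $r\ge2$ and $n\ge2k$. Among the sequences of numerical corank $k$
with at most $r$ non-zero elements per row and at most two per column, there is
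one with $\Pc(X)\to2^{-k}$, and there is one with
\[
 \Pc(X)\le\exp\bigl(-k\min(k,r)/192\bigr)+o(1).
\]
\end{enumerate}
\end{theorem}

\subsection{Lemmas for proving Theorem~\ref{thm:law}}
\label{sec:lemlaw}
The object to be identified is
\[
 N_s=\nu^{-1}D^{-1}(G-A^{\top}A)D^{-1},
\]
where $A$ and $G$ are the computed matrices. We take $s$ large throughout.

Multiplication by a power of two commutes with rounding and preserves $w$. In
this subsection only, we therefore rescale so that $1\le\norm{x_i}<2$ and each
row $\omega$ of $\Omega$ has the law $\mathcal N(0,\varsigma^2I_m)$, where
$1\le\varsigma<2$ and $s\varsigma^2$ is a power of four. With
$\Sigma=\varsigma^2X^{\top}X$, the quantities of interest become
\begin{equation}\label{eq:rescale}
 (N_s)_{ij}=\frac{(G-A^{\top}A)_{ij}}{\uu s^{3/2}\sqrt{\Sigma_{ii}\Sigma_{jj}}},
 \qquad
 \beta_{ij}^2=\frac{w(s\Sigma_{ij})\Sigma_{ij}^2}{\Sigma_{ii}\Sigma_{jj}},
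 \qquad 1\le\Sigma_{ii}<16.
\end{equation}
Let $a=a(\omega)\in\R^n$ be the computed row of $A$ that comes from $\omega$.
By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:d}
 a(\omega)=X^{\top}\omega+d(\omega),\qquad
 \norm{d(\omega)}=O(m\uu\norm\omega)\quad\text{for all }\omega\in\R^m.
\end{equation}

This bound exceeds the spacing $O(s\uu)$ of the accumulators in
\eqref{eq:loop}. The errors of the sketch could thus change every rounding in
$G$, and we cannot treat them as a small perturbation. Instead we find a
translation of $\omega$ that leaves them almost unchanged.

\begin{lemma}[Translating the computed sketch]
\label{lem:shift}
Let $p\le m$, and let $\mathcal I$ be a set of at most four column indices.
There are deterministic numbers $\tau\in[m^{-33}/2,m^{-9}]$ and $\Delta_i$,
$i\in\mathcal I$, such that $\abs{\Delta_i-\tau X_{pi}}\le8\uu m^{-5}$ and
\[
 \E\abs{a_i(\omega+t\tau e_p)-a_i(\omega)-t\Delta_i}=O(\uu m^{-3})
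\]
for all $i\in\mathcal I$ and all integers $0\le t<m^2$.
\end{lemma}

\begin{proof}
Choose powers of two $\delta_0\in[4m\uu,8m\uu)$ and
$\tau_0\in(m^{-33}/2,m^{-33}]$. Since $\uu\le m^{-35}$, $\tau_0$ is a multiple
of $\delta_0$. Dirichlet's theorem gives an integer $1\le q\le m^{24}$ such
that each $q\tau_0X_{pi}/\delta_0$, $i\in\mathcal I$, is within $m^{-6}$ of an
integer. Let $\tau=q\tau_0$, let $\Delta_i$ be a multiple of $\delta_0$ nearest
to $\tau X_{pi}$, and put $\xi_i=\tau X_{pi}-\Delta_i$. Then
\[
 \abs{\xi_i}\le8\uu m^{-5},\qquad t\tau\le m^{-7},\qquad
 \abs{t\Delta_i}\le2m^{-7}\abs{X_{pi}}.
\]
If $\abs z\le m$, then $\delta_0$ is an even multiple of $\ulp(z)$. Hence,
including the case of ties,
\begin{equation}\label{eq:equi}
 \fl(z+y)=\fl(z)+y\quad\text{if }\abs z\le m,\ y\in\delta_0\mathbb Z
 \text{ and }\abs y<\dist(z,\cP).
\end{equation}

Fix $i$ and $t$, and put $\theta=a_i(\omega+t\tau e_p)-a_i(\omega)-t\Delta_i$.
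If $X_{pi}=0$, then $\theta=0$. Otherwise, follow the product with index $p$
through the summation:
\[
 z_1=\fl(\omega_p)X_{pi},\qquad z_{l+1}=\fl(z_l)+c_l,\qquad a_i=\fl(z_T),
 \qquad T\le m.
\]
The $c_l$ do not depend on $\omega_p$. Thus $a_i=F(z_1)$, where $F$ is a
\emph{non-decreasing} function on $\R$ determined by the other coordinates of
$\omega$. Each $z_l$ approximates an exact partial sum $\zeta_l$, which is a
centered Gaussian variable with standard deviation
$\varsigma_l\ge\abs{X_{pi}}$. Lemma~\ref{lem:basic} and the Cauchy--Schwarz
inequality give $\abs{z_l-\zeta_l}=O(m\uu\norm\omega\varsigma_l)$.

Put $\eta=3m^{-7}$. Let $\mathcal E$ be the event that $\norm\omega\le m/4$,
$\dist(\omega_p,\cP)>\eta$, and $\dist(\zeta_l,\cP)>\eta\varsigma_l$ for all
$l$. We have
\[
 \Prob\bigl(\dist(\zeta_l,\cP)\le\eta\varsigma_l\bigr)=O(\eta\log(1/\eta)).
\]
Indeed, the points of $\cP$ of modulus below $\eta\varsigma_l$ contribute
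$O(\eta)$ together. There are $O(\log(1/\eta))$ points with modulus between
$\eta\varsigma_l$ and $\varsigma_l$, each contributing $O(\eta)$. The larger
points contribute $O(\eta)$ by Gaussian decay. The same applies to $\omega_p$,
so $\Prob(\mathcal E^c)=O(m^{-6}\log m)$.

On $\mathcal E$, \eqref{eq:equi} gives $\fl(\omega_p+t\tau)=\fl(\omega_p)+t\tau$.
Applied successively to $z_1,\dots,z_T$, it gives
$F(z_1+t\Delta_i)=F(z_1)+t\Delta_i$. Therefore
\[
 \theta=F(z_1+t\Delta_i+t\xi_i)-F(z_1+t\Delta_i)\quad\text{on }\mathcal E.
\]
By monotonicity, $\theta$ is zero or has the deterministic sign of $\xi_i$ on
$\mathcal E$. It follows that
\[
 \E\abs\theta\le\abs{\E\theta}+2\E\abs\theta\mathbf 1_{\mathcal E^c}.
\]
For every $\omega$ we also have
$\theta=t\xi_i+d_i(\omega+t\tau e_p)-d_i(\omega)$. The likelihood ratio of
$\omega+t\tau e_p$ with respect to $\omega$ differs from $1$ by $O(m^{-7})$ in
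$L^2$. With \eqref{eq:d}, this gives
$\abs{\E\theta}\le8\uu m^{-3}+O(m^{3/2}\uu\,m^{-7})$. Finally,
$\abs\theta=O(m\uu(1+\norm\omega))$. Splitting at $\norm\omega=m/4$ gives
$\E\abs\theta\mathbf 1_{\mathcal E^c}=O(m^2\uu\,m^{-6}\log m)$.
\end{proof}

\begin{lemma}[Estimating the discrepancy of two products]
\label{lem:disc}
Let $\{i,j\}\ne\{i',j'\}$, where $i=j$ and $i'=j'$ are allowed, and let
$\delta,\delta'\in[\uu,40m\uu]$. Then
$(a_ia_j/\delta,\ a_{i'}a_{j'}/\delta')$ modulo $1$ has discrepancy
$O(m^{-1}\log^2m)$.
\end{lemma}

\begin{proof}
Take integers $h,h'$ with $0<\max(\abs h,\abs{h'})\le m$, and write
\[
 \phi(a)=ha_ia_j/\delta+h'a_{i'}a_{j'}/\delta'=a^{\top}Ha.
\]
Here $H$ is symmetric, supported on the indices $\mathcal I=\{i,j,i',j'\}$, and
$\norm H\le2m/\uu$. By Lemma~\ref{lem:etk}, it suffices to show that
$\E\chi(\phi(a))=O(1/m)$.

After relabeling, we may assume $i\notin\{i',j'\}$. Let
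$U=(x_ix_j^{\top}+x_jx_i^{\top})/2$, and define $U'$ in the same way from
$i',j'$. Both have Frobenius norm at least $1/\sqrt2$. There is a unit vector
$z$, orthogonal to all columns other than $x_i$, with
$z^{\top}x_i\ge\sigma\norm{x_i}$. Then $U'z=0$ and
$\norm{Uz}\ge\sigma\norm U_F/2$. So the angle between $U$ and $U'$ in the
Frobenius inner product has sine at least $\sigma/2$, and
\[
 \norm{XHX^{\top}}_F=\norm{hU/\delta+h'U'/\delta'}_F
 \ge\frac{\sigma}{120m\uu}\ge\frac{m^{34}}{120}.
\]
Choose $p$ with $\norm{XHX^{\top}e_p}\ge m^{67/2}/120$. Apply
Lemma~\ref{lem:shift}, and extend $\Delta$ by zero outside $\mathcal I$. Then
\begin{equation}\label{eq:spread}
 \norm{XH\Delta}\ge\tau\norm{XHX^{\top}e_p}-O(m^{-4})\ge\sqrt m/250.
\end{equation}

For $0\le t<m^2$, the laws of $\omega$ and $\omega+t\tau e_p$ are within
$O(m^{-7})$ in total variation. Outside the event $\norm\omega>m$, whose
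probability is $O(1/m)$, the vectors $a(\omega+t\tau e_p)$ and $a+t\Delta$ lie
in a ball of radius $O(m)$. On that ball $\phi$ is $O(m^2/\uu)$-Lipschitz, and
it depends only on the coordinates in $\mathcal I$. Lemma~\ref{lem:shift}
therefore yields
\[
 \E\chi(\phi(a))=\E\Xi+O(1/m),\qquad
 \Xi=m^{-2}\sum_{0\le t<m^2}\chi(\phi(a+t\Delta)).
\]
Now $\phi(a+t\Delta)=\phi(a)+2t\Delta^{\top}Ha+t^2\phi(\Delta)$, and the last
term is deterministic. Expanding the square gives
\[
 \E\abs\Xi^2\le m^{-2}+\max_{0<t<m^2}\abs{\E\chi(2t\Delta^{\top}Ha)}.
\]
By \eqref{eq:d}, replacing $a$ by $X^{\top}\omega$ changes the last expectation
by $O(m^{-7}\cdot m\uu^{-1}\cdot m^{3/2}\uu)=O(m^{-4})$. After this replacement
it equals $\exp(-8\pi^2t^2\varsigma^2\norm{XH\Delta}^2)$, which is
exponentially small in $m$ by \eqref{eq:spread}. Hence $\E\abs\Xi=O(1/m)$.
\end{proof}

\begin{lemma}[The limit of $N_s$]
\label{lem:clt}
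Along any subsequence on which $\Sigma$ and all $\beta_{ij}$ converge, $N_s$
and $N$ have the same limit in distribution.
\end{lemma}

\begin{proof}
Fix $i\le j$. In \eqref{eq:loop}, put $y_l=\fl(A_{li}A_{lj})$ and
$\varepsilon_l=S_l-S_{l-1}-y_l$. The entries of $A$ have bounded moments of
every fixed order. Hence $S_l/s$ has bounded moments, and so does
$\varepsilon_l/(s\uu)$, because
\begin{equation}\label{eq:eps}
 \abs{\varepsilon_l}\le\uu(\abs{S_{l-1}}+\abs{y_l}).
\end{equation}
The roundings of the products contribute only $O_P(s\uu)$, so
\[
 (G-A^{\top}A)_{ij}=\sum_l\varepsilon_l+o_P(\uu s^{3/2}).
\]
By the moment bounds, events of negligible probability can be ignored in all
expectations below. Let $\cF_l$ be generated by the first $l$ rows of $\Omega$,
and put $L=\log s$. Call step $l$ \emph{regular} if $\abs{S_{l-1}}\le20s$ and
$\dist(S_{l-1},\cP)\ge L^3$. This event belongs to $\cF_{l-1}$.

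\emph{Regular steps.} Condition on $\cF_{l-1}$ and put
$\delta=\ulp(S_{l-1})\in[\uu,40m\uu]$. Except with negligible probability, all
entries in row $l$ of $A$ have modulus at most $L$. In that case no point of
$\cP$ separates $S_{l-1}$ from $S_{l-1}+y_l$. Therefore
$\varepsilon_l/\delta\in[-\frac12,\frac12]$ and
\[
 \varepsilon_l/\delta\equiv-A_{li}A_{lj}/\delta+O(\uu L^2/\delta)\pmod1.
\]
Use primes for a second entry $(i',j')$ that is also regular at step $l$. Since
$m\ge s$ and $\delta\le40s\uu$, we have $m^{-1}\log^2m=O(\uu L^2/\delta)$. By
Lemma~\ref{lem:disc}, the joint distribution function of
$(\varepsilon_l/\delta,\varepsilon_l'/\delta')$ is within
$O(\uu L^2/\delta+\uu L^2/\delta')$ of the uniform one on
$[-\frac12,\frac12]^2$. Taking a marginal in Lemma~\ref{lem:disc} gives the
bound $O(\uu L^2/\delta)$ for $\varepsilon_l/\delta$ alone. Integrating the
distribution functions, we obtain
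\begin{equation}\label{eq:mom}
\begin{gathered}
 \E[\varepsilon_l\mid\cF_{l-1}]=O(\uu L^2),\qquad
 \E[\varepsilon_l\varepsilon_l'\mid\cF_{l-1}]=O(s\uu^2L^2),\\
 \E[\varepsilon_l^2\mid\cF_{l-1}]=\delta^2/12+O(s\uu^2L^2).
\end{gathered}
\end{equation}

\emph{Irregular steps.} We claim that
\begin{equation}\label{eq:irr}
 \sum_{l<s}\E\abs{S_l}\mathbf 1\{\text{step }l+1\text{ is irregular}\}
 =O(s^{5/4}L^4).
\end{equation}
Let $T_l=\sum_{t\le l}(\Omega X)_{ti}(\Omega X)_{tj}$ be the exact partial sum.
Its terms are independent and identically distributed, with mean $\Sigma_{ij}$,
variance $\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2\ge1$, and uniformly
subexponential tails. By \eqref{eq:d}, Lemma~\ref{lem:basic} and Bernstein's
inequality, except with negligible probability,
\begin{equation}\label{eq:lln}
 \abs{S_l-T_l}\le1\quad\text{and}\quad\abs{T_l-l\Sigma_{ij}}\le\sqrt sL
 \qquad\text{for all }l\le s.
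\end{equation}
We work on this event, on which $\abs{S_l}\le20s$. The terms of \eqref{eq:irr}
with $l\le\sqrt s$ or $\abs{S_l}\le s^{1/4}$ contribute $O(s^{5/4})$. For any
other irregular step there is a non-zero $z\in\cP$ with
\[
 \abs{S_l}\le2\abs z,\qquad\abs{T_l-z}\le2L^3,\qquad
 \abs{z-l\Sigma_{ij}}\le2\sqrt sL.
\]
For fixed $z$ and $l>\sqrt s$, the second condition has probability
$O(L^3s^{-1/4})$ by the Berry--Esseen theorem. For fixed $z$, the third holds
for at most $\min(s,1+4\sqrt sL/\abs{\Sigma_{ij}})$ values of $l$. The moduli
of the possible $z$ sum to at most $4(s\abs{\Sigma_{ij}}+2\sqrt sL)$. The
product of the last two bounds is $O(s^{3/2}L)$, which proves \eqref{eq:irr}.

By \eqref{eq:eps} and \eqref{eq:irr}, the irregular steps contribute
$o(\uu s^{3/2})$ to $\sum_l\E\abs{\varepsilon_l}$ and $o(\uu^2s^3)$ to
$\sum_l\E\varepsilon_l^2$. By the Cauchy--Schwarz inequality, they also
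contribute $o(\uu^2s^3)$ to $\sum_l\E\abs{\varepsilon_l\varepsilon_l'}$.

\emph{The variance.} From \eqref{eq:mom} and \eqref{eq:irr},
\[
 \sum_l\E[\varepsilon_l^2\mid\cF_{l-1}]
 =\frac{\uu^2}3\sum_{l<s}\ufp(S_l)^2+o_P(\uu^2s^3).
\]
On the event \eqref{eq:lln}, the last sum equals
$\int_0^s\ufp(y\Sigma_{ij})^2\,dy+o(s^3)$. Indeed, if
$\abs{\Sigma_{ij}}\le s^{-1/4}$, then the sum and the integral are both
$o(s^3)$. Otherwise $\ufp(S_l)=\ufp(y\Sigma_{ij})$ for all $y\in[l,l+1]$,
unless $l\Sigma_{ij}$ is within $2\sqrt sL$ of $\cP$. This exception occurs for
$O(s^{3/4}L^2)$ values of $l$. If $s\abs{\Sigma_{ij}}=\mu2^e$ with
$\mu\in[1,2)$, then
\[
 \int_0^s\ufp(y\Sigma_{ij})^2\,dy
 =\frac1{\abs{\Sigma_{ij}}}\Bigl(\sum_{f<e}8^f+(\mu-1)8^e\Bigr)
 =s^3\Sigma_{ij}^2\,\frac{\mu-6/7}{\mu^3}
 =3s^3\Sigma_{ij}^2\,w(s\Sigma_{ij}).
\]

Collect the numbers $\varepsilon_l/(\uu s^{3/2})$ for all $i\le j$ in one
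vector. We have shown that the conditional means sum to $o_P(1)$. The
conditional covariances sum to the diagonal matrix with entries
$w(s\Sigma_{ij})\Sigma_{ij}^2$, up to $o_P(1)$. The fourth moments sum to
$O(1/s)$. Lemma~\ref{lem:mclt} and \eqref{eq:rescale} finish the proof.
\end{proof}

\begin{lemma}[Estimating the borderline probability]
\label{lem:anti}
Let $V\in\R^{n\times k}$ have orthonormal columns, and let $B$ be a
deterministic symmetric matrix. Then
$\Prob(\abs{\lambda_{\min}(B+V^{\top}NV)}\le\eta)=O(\eta)$ for all $\eta>0$,
uniformly in $B$ and $V$.
\end{lemma}

\begin{proof}
Call this eigenvalue $\lambda$. Replacing $N$ by $N+3\eta I$ adds $3\eta$ to
$\lambda$. Since $\beta_{ii}^2\ge1/21$, it changes the law of $N$ by $O(\eta)$
in total variation. Hence $\Prob(\lambda>-2\eta)-\Prob(\lambda>\eta)=O(\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
We return to the original scaling. By compactness, it is enough to argue along
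a subsequence as in Lemma~\ref{lem:clt}. We treat the two Cholesky
factorizations in turn.

\subsubsection{The first factorization}
Put $\Pi=\Prob(C+\nu N\succ0)$ and $\lambda=\lambda_{\min}(C/\nu+N_s)$. By
Lemma~\ref{lem:clt} and Skorokhod's representation theorem, $N_s$ and $N$ can
be coupled so that $N_s-N=o_P(1)$. Fix $\eta>0$. Weyl's inequality and
Lemma~\ref{lem:anti} give
\begin{equation}\label{eq:two}
 \Prob(\lambda>\eta)\ge\Pi-O(\eta)-o(1),\qquad
 \Prob(\lambda<-\eta)\ge1-\Pi-O(\eta)-o(1).
\end{equation}

Let $\widehat C=D^{-1}A^{\top}AD^{-1}$. If $U$ is an orthonormal basis of the
range of $X$, then $(\Omega U)^{\top}\Omega U=I+o_P(1)$ by the law of large
numbers. Also
$\norm{(A-\Omega X)D^{-1}}=O(m\uu\norm\Omega_F)=o_P(\sigma)$. Consequently,
\[
 (1-\epsilon)C\preceq\widehat C\preceq(1+\epsilon)C
 \qquad\text{for some }\epsilon=o_P(1).
\]
The matrix $\widetilde G=D^{-1}GD^{-1}=\widehat C+\nu N_s$ thus has diagonal
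$1+o_P(1)$. When $\epsilon<1$, it satisfies
\[
 (1-\epsilon)\lambda-\epsilon\norm{N_s}\le\lambda_{\min}(\widetilde G)/\nu
 \le(1+\epsilon)\lambda+\epsilon\norm{N_s}.
\]
We have $\norm{N_s}=O_P(1)$ and $\nu/\uu\to\infty$. By Lemma~\ref{lem:chol},
the following holds outside an event of probability $o(1)$. If
$\lambda<-\eta$, the first factorization breaks down. If $\lambda>\eta$, it
completes, and $\widetilde Y=YD^{-1}$ satisfies
\begin{equation}\label{eq:Y}
 \norm{\widetilde Y^{\top}\widetilde Y-\widehat C}=O_P(\nu),\qquad
 \lambda_{\min}(\widetilde Y^{\top}\widetilde Y)\ge\eta\nu/2.
\end{equation}

\subsubsection{The second factorization, orthogonality and residual}
Assume \eqref{eq:Y}, and let the constants in $O_P$ depend on $\eta$. The
rounding error now plays the role of the shift in \cite{Shifted}. Since
$C\succeq\sigma^2I$, \eqref{eq:Y} implies
\[
 C\preceq O_P(1)\,\widetilde Y^{\top}\widetilde Y,\qquad
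 \widetilde Y^{\top}\widetilde Y\preceq O_P(1+\nu/\sigma^2)\,C.
\]
So the exact matrix $W_0=XY^{-1}$ has $\norm{W_0}=O_P(1)$ and
$\kappa_2(W_0)^2=O_P(1+\nu/\sigma^2)$. Lemma~\ref{lem:basic} gives
\[
 \norm{W-W_0}=O(\uu)\,\kappa_2(\widetilde Y)\norm W=O_P(\sqrt\uu)\norm W.
\]
As $\uu\,\kappa_2(W_0)^2=o_P(1)$, the two bounds for $W_0$ also hold for $W$.
Thus $\kappa_2(W)^2\le s(1+\uu/\sigma^2)$ outside an event of probability
$o(1)$. Assumption~\ref{as:regime} gives $ms(\uu+\uu^2/\sigma^2)\to0$. By
Lemma~\ref{lem:cqr}, the second factorization completes and the first bound in
\eqref{eq:acc} holds.

For the residual, write
\[
 QR-X=(WY-X)+(QZ-W)Y+Q(R-ZY).
\]
The matrices $W$, $Q$, $Z$ and $\widetilde Y$ have norm $O_P(1)$. Hence
Lemma~\ref{lem:basic} gives $\norm{(QR-X)D^{-1}}=O_P(\uu)$. Since
$\norm D\le\norm X$, the second bound in \eqref{eq:acc} holds outside an event
of probability $o(1)$. Letting $\eta\to0$ in \eqref{eq:two} proves the theorem.
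\qed

\begin{remark}
Lemma~\ref{lem:disc} does not extend to three products. If $x_1$ and $x_2$ have
norm about $1$ and $\norm{x_1-x_2}=O(\sqrt\uu)$, then
$a_1^2-2a_1a_2+a_2^2=O_P(\uu)$ in the scaling of Section~\ref{sec:lemlaw}. This
is far below a spacing $\delta$ of order $s\uu$, so the three products are
dependent modulo $\delta$. The independence of the entries of $N$ appears only
after summation.
\end{remark}

\subsection{Lemmas for proving Theorem~\ref{thm:sparse}}
Let $V\in\R^{n\times k}$ have orthonormal columns, with rows
$v_1^{\top},\dots,v_n^{\top}$. We write
\[
 M=V^{\top}NV=\sum_ag_aM_a,\qquad
 M_{(i,i)}=\beta_{ii}v_iv_i^{\top},\qquad
 M_{(i,j)}=\beta_{ij}(v_iv_j^{\top}+v_jv_i^{\top})\quad(i<j).
\]
Here $a$ runs over the pairs $i\le j$, and $g$ is a standard Gaussian vector.

\begin{lemma}[Reduction to the small eigenvalues]
\label{lem:red}
Let the columns of $V$ be eigenvectors of $C$ for $\lambda_1,\dots,\lambda_k$,
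and put $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. Then
$\Pc(X)\le\Prob(\Lambda/\nu+M\succ0)+o(1)$. If $\lambda_{k+1}/\nu\to\infty$,
then $\Pc(X)=\Prob(\Lambda/\nu+M\succ0)+o(1)$. If $\lambda_k/\nu\to0$, then
$\Lambda$ may be replaced by $0$ in both statements.
\end{lemma}

\begin{proof}
In an eigenbasis of $C$, the matrix $\Lambda/\nu+M$ is the leading block of
$C/\nu+N$. So the inequality follows from \eqref{eq:law}. Conversely, suppose
that $\Lambda/\nu+M\succ\eta I$ and
$\lambda_{k+1}/\nu>\norm N+\norm N^2/\eta$. Then the trailing block and its
Schur complement are positive definite, so $C/\nu+N\succ0$. Since
$\norm N=O_P(1)$, Lemma~\ref{lem:anti} gives the equality on letting
$\eta\to0$. The last claim also follows from Lemma~\ref{lem:anti}.
\end{proof}

Sparsity enters through the next lemma. We show that a power of $\det M$ of
order $\min(k,\rho)$ is subharmonic where $M\succ0$. We then use the standard
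passage from a logarithmic Sobolev inequality to a Faber--Krahn inequality.

\begin{lemma}[Estimating $\Prob(M\succ0)$ from below]
\label{lem:lower}
For every $V$, we have $\Prob(M\succ0)\ge\exp(-3k\min(k,\rho))$.
\end{lemma}

\begin{proof}
We first show that every positive semidefinite $K\in\R^{n\times n}$ of rank at
most $k$ satisfies
\begin{equation}\label{eq:K}
 \sum_{i,j}C_{ij}^2K_{ii}K_{jj}\le\min(k,\rho)\sum_{i,j}C_{ij}^2K_{ij}^2.
\end{equation}
Since $2K_{ii}K_{jj}\le K_{ii}^2+K_{jj}^2$, the left side is at most
$\rho\sum_iK_{ii}^2$. As $C_{ii}=1$, this gives the factor $\rho$. The factor
$k$ is a case of the Schur product inequalities in \cite{Vybiral,Khare}, and we
include the short proof. The matrix $(C_{ij}^2)$ is positive semidefinite, so
$C_{ij}^2=\sum_ty_{it}y_{jt}$ for some real $y_{it}$. Write
$K_{ij}=z_i^{\top}z_j$ with $z_i\in\R^k$, and put
$B_t=\sum_iy_{it}z_iz_i^{\top}$. The two sums in \eqref{eq:K} are
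$\sum_t(\tr B_t)^2$ and $\sum_t\norm{B_t}_F^2$, and
$(\tr B_t)^2\le k\norm{B_t}_F^2$.

Let $\alpha=\frac32\min(k,\rho)\ge\frac32$. The open cone
$\mathcal K=\{g:M(g)\succ0\}$ is not empty, because it contains the point with
$N=I$. Define $f=(\det M)^{\alpha}$ on $\mathcal K$ and $f=0$ elsewhere. On
$\mathcal K$,
\[
 \frac{\partial^2f}{\partial g_a^2}
 =\alpha f\Bigl[\alpha\bigl(\tr M^{-1}M_a\bigr)^2
 -\tr\bigl(M^{-1}M_aM^{-1}M_a\bigr)\Bigr].
\]
With $K=VM^{-1}V^{\top}$, the Laplacian of $f$ therefore satisfies
\begin{align*}
 \frac{\nabla^2f}{\alpha f}
 &=(\alpha-1)\sum_i\beta_{ii}^2K_{ii}^2
 +\sum_{i<j}\beta_{ij}^2\bigl((4\alpha-2)K_{ij}^2-2K_{ii}K_{jj}\bigr)\\
 &\ge\sum_{i,j}\beta_{ij}^2\bigl(\alpha K_{ij}^2-K_{ii}K_{jj}\bigr)
 \ge\frac1{21}\sum_{i,j}C_{ij}^2
 \Bigl(\alpha K_{ij}^2-\frac32K_{ii}K_{jj}\Bigr)\ge0.
\end{align*}
The three inequalities use $\alpha\ge1$, \eqref{eq:w} and \eqref{eq:K}, in this
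order.

The determinant vanishes on the boundary of $\mathcal K$. Since
$\alpha\ge3/2$, we have $f\in C^1$ and $f^2\in C^2$ on the whole space, with
derivatives of polynomial growth. The function $f^2$ is homogeneous of degree
$2\alpha k$. Gaussian integration by parts and Euler's identity give
\[
 2\E\norm{\nabla f}^2\le\E\nabla^2(f^2)=\E\,g^{\top}\nabla(f^2)
 =2\alpha k\,\E f^2.
\]
Normalize $f$ so that $\E f^2=1$. Jensen's inequality for the probability
density $f^2$ and Lemma~\ref{lem:gauss}(a) now yield
\[
 -\log\Prob(g\in\mathcal K)
 =-\log\E\bigl[f^2\cdot f^{-2}\mathbf 1_{\mathcal K}\bigr]
 \le\E f^2\log f^2\le2\alpha k.\qedhere
\]
\end{proof}

For the upper bounds we combine the fourth moment argument familiar from
Khintchine inequalities with Gaussian concentration.

\begin{lemma}[Isotropic Gaussian matrices]
\label{lem:iso}
Let $B=\sum_ag_aB_a$, where the $B_a$ are symmetric $k\times k$ matrices with
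$\sum_aB_a^2=I$. If $\Var\tr(UB)\le\ell^2$ whenever $0\preceq U\preceq I$, then
$\Prob(B\succ0)\le\exp(-k^2/(24\ell^2))$.
\end{lemma}

\begin{proof}
We have $\E\tr B^2=k$. Wick's formula and
$\tr(B_aB_bB_aB_b)\le\tr(B_a^2B_b^2)$ give $\E\tr B^4\le3k$. Let $\norm B_*$ be
the sum of the moduli of the eigenvalues. H\"older's inequality gives
$k\le(\E\norm B_*)^{2/3}(3k)^{1/3}$, so $\E\norm B_*\ge k/\sqrt3$.

The function $f(g)=\max_{0\preceq U\preceq I}(-\tr UB)$ is the sum of the
moduli of the negative eigenvalues. It is $\ell$-Lipschitz, and it vanishes
when $B\succ0$. By symmetry, $\E f=\frac12\E\norm B_*\ge k/\sqrt{12}$. Now
apply Lemma~\ref{lem:gauss}(b).
\end{proof}

\begin{lemma}[Estimating $\Prob(M\succ0)$ from above]
\label{lem:upper}
For every $V$, we have $\Prob(M\succ0)\le\exp(-k/24)$.
\end{lemma}

\begin{proof}
We make $M$ isotropic by maximizing a determinant, in the manner of Lewis
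\cite{Lewis}. For $T\succeq0$, let
$\Psi(T)=\sum_a\tr(TM_aTM_a)=\sum_a\norm{T^{1/2}M_aT^{1/2}}_F^2$. The terms
$a=(i,i)$ and the identity $\sum_iv_iv_i^{\top}=I$ give
$\Psi(T)\ge(\tr T)^2/(21n)$. Hence $\det T$ attains its maximum on
$\{\Psi\le k\}$, at some $T\succ0$ with $\Psi(T)=k$. By homogeneity, this $T$
maximizes $\log\det T-\frac k2\log\Psi(T)$ over all positive definite matrices.
Differentiating gives $T^{-1}=\sum_aM_aTM_a$. So the matrices
$B_a=T^{1/2}M_aT^{1/2}$ satisfy $\sum_aB_a^2=I$.

Each $B_a$ has at most one positive and one negative eigenvalue. Therefore
$\abs{\tr UB_a}\le\norm{B_a}$ for $0\preceq U\preceq I$, and
$\sum_a(\tr UB_a)^2\le\sum_a\tr B_a^2=k$. Lemma~\ref{lem:iso} applies to
$T^{1/2}MT^{1/2}$ with $\ell^2=k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
Suppose that each row of $\widetilde X=XD^{-1}$ has at most $r$ non-zero
elements. The Cauchy--Schwarz inequality in each row gives
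\[
 \norm{\widetilde Xz}^2\le r\sum_p\sum_i\widetilde X_{pi}^2z_i^2=r\norm z^2.
\]
Hence $\rho=\max_i(C^2)_{ii}\le\norm C\le r$. Since $\Lambda\succeq0$, part (i)
follows from Lemmas~\ref{lem:red} and~\ref{lem:lower}. Part (ii) follows from
Lemmas~\ref{lem:red} and~\ref{lem:upper}. The inputs for part (iii) are
constructed in Section~\ref{sec:ex}. \qed

\section{Some consequences, comparisons and discussions}
\label{sec:disc}

\subsection{The threshold and the case of one small singular value}

\begin{corollary}[The threshold for breakdown]
\label{cor}
Under Assumptions~\ref{as:arith} and~\ref{as:regime}, $\Pc(X)\to1$ if and only
if $\sigma^2/(\uu\sqrt s)\to\infty$. If $\lambda_2/\nu\to\infty$ and $z$ is a
unit eigenvector of $C$ for $\lambda_1$, then
\[
 \Pc(X)=\Phi\Bigl(\frac{\sigma^2}{\beta\,\uu\sqrt s}\Bigr)+o(1),\qquad
 \beta^2=\sum_i\beta_{ii}^2z_i^4+4\sum_{i<j}\beta_{ij}^2z_i^2z_j^2,
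\]
where $\Phi$ is the standard normal distribution function. In particular,
$\Pc(X)\ge\frac12-o(1)$ in this case.
\end{corollary}

\begin{proof}
If $\lambda_1/\nu\to\infty$, then \eqref{eq:law} and $\norm N=O_P(1)$ give
$\Pc(X)\to1$. The other claims follow from Lemma~\ref{lem:red} with $k=1$,
because $z^{\top}Nz$ is centered Gaussian with variance $\beta^2\ge1/(21n)$.
\end{proof}

With one tiny singular value, drawing a new sketch after each breakdown thus
takes at most $2+o(1)$ attempts on average, up to
$\kappa_2(X)=m^{-35}\uu^{-1}$. The orthogonality bound in \eqref{eq:acc} tends
to zero. By Lemma~\ref{lem:cqr}, one further pass of CholeskyQR then brings the
loss of orthogonality down to $O(m\uu)$. With $k$ tiny singular values, on the
other hand, Theorem~\ref{thm:sparse}(ii) shows that the expected number of
attempts is exponential in $k$ for every sparsity pattern.

\subsection{Comparison with the existing guarantee}
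The condition on $\kappa_2(X)$ in \cite{GF} implies $\sigma^2\ge100s\uu$.
Corollary~\ref{cor} moves the threshold for $\sigma^2$ down by a factor of
order $\sqrt s$ and shows that it cannot move further. The only failure
probability in the analysis of \cite{GF} is that of the subspace embedding. In
our regime the embedding succeeds with probability $1-o(1)$, and breakdown is
decided by the rounding errors in $G$. Table~\ref{tab} summarizes the
comparison.

\begin{table}[ht]
\centering
\caption{Limiting probability of completion under Assumptions~\ref{as:arith}
and~\ref{as:regime}}
\label{tab}
\begin{tabular}{||l c c||}
\hline
Input & Covered by \cite{GF} & This work\\
\hline
$\kappa_2(X)\ll(s\uu)^{-1/2}$ & yes & $1$\\
$\sqrt s\,\uu\ll\sigma^2\ll s\uu$ & no & $1$\\
Numerical corank $1$ & no & $1/2$\\
Numerical corank $k$, best case & no & $e^{-\Theta(k)}$\\
Numerical corank $k$, $r\ge2$ per row, worst case & no
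 & $e^{-\Theta(k\min(k,r))}$\\
\hline
\end{tabular}
\end{table}

\subsection{The scope of the results}
\label{sec:scope}
The guarantee in \cite{GF} holds at finite sizes, whereas
Theorem~\ref{thm:law} is asymptotic and comes without a rate. The exponent $35$
is due mainly to the use of Dirichlet's theorem, and we have not optimized it.
The experiment with $12$ successes in $30$ runs has $m=20000$ and
$\uu=2^{-53}$. It lies outside Assumption~\ref{as:regime}, so our theorems do
not certify that particular frequency. We report no experiments of our own.

The summation order in $A$ is arbitrary, but the loop \eqref{eq:loop} for $G$
matters. It makes the error in $G$ dominate the error of Cholesky
factorization. Our proof does not cover pairwise or compensated summation of
$G$.

\section{Extremal examples}
\label{sec:ex}
In this section we prove Theorem~\ref{thm:sparse}(iii). Take $m=s\to\infty$ and
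$\uu\le m^{-71}$, and let $\epsilon$ be the power of two in
$(\sqrt\uu/2,\sqrt\uu]$. Our building block is the L\"auchli matrix
\cite{Lauchli}
\[
 L_q=\begin{pmatrix}1\ \cdots\ 1\\ \epsilon I_{q+1}\end{pmatrix}
 \in\R^{(q+2)\times(q+1)}.
\]
It has the same pattern as the sparse columns of the arrowhead block in
\cite{GF}. Given positive integers $q_1,\dots,q_b$ with sum $k$, let $X$ be
block diagonal with blocks $L_{q_1},\dots,L_{q_b}$ and $I_{n-k-b}$, padded with
zero rows to $m$ rows. This is possible because $n\ge2k$. Each column has at
most two non-zero elements, and each row has at most $1+\max_jq_j$.

The matrix $C$ has the eigenvalue $\epsilon^2/(1+\epsilon^2)\in[\uu/16,\uu]$
with multiplicity $k$, and its other eigenvalues are at least $1$. So
Assumption~\ref{as:regime} holds and the numerical corank is $k$. In each
L\"auchli block, the small eigenspace is the orthogonal complement of
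$(1,\dots,1)^{\top}$. Let $V_q\in\R^{(q+1)\times q}$ be an orthonormal basis of
it.

The matrix $N$ is block diagonal, and all variances inside the L\"auchli blocks
tend to $w(1)=1/21$. Let $\Gamma$ be symmetric of order $q+1$, with independent
standard Gaussian entries on and above the diagonal. Lemma~\ref{lem:red} gives
\begin{equation}\label{eq:prod}
 \Pc(X)\to\prod_{j=1}^b\pi_{q_j},\qquad
 \pi_q=\Prob(V_q^{\top}\Gamma V_q\succ0).
\end{equation}

\subsection{Short rows}
By symmetry, $\pi_1=1/2$. Taking $q_1=\dots=q_k=1$ gives $\Pc(X)\to2^{-k}$. On
the same input, deterministic CholeskyQR2 always breaks down, because
$\fl(1+\epsilon^2)=1$ makes its second pivot zero.

\subsection{Long rows}
Let $P=V_qV_q^{\top}$. It has trace $q$, and its diagonal entries equal
$q/(q+1)$. The off-diagonal entries of $\E\,\Gamma P\Gamma$ equal those of $P$,
and the diagonal entries equal $\tr P$. Hence
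\[
 \E(V_q^{\top}\Gamma V_q)^2=\Bigl(q+\frac1{q+1}\Bigr)I_q.
\]
For $0\preceq U\preceq I$, we have
$\Var\tr(UV_q^{\top}\Gamma V_q)\le2\norm U_F^2\le2q$. After normalization,
Lemma~\ref{lem:iso} applies with $\ell^2=2$ and gives
\[
 \pi_q\le\exp(-q^2/48).
\]
Let $q=\min(k,r-1)\ge\frac12\min(k,r)$. Take $\lfloor k/q\rfloor\ge k/(2q)$
blocks $L_q$, and one smaller block if $q$ does not divide $k$. The product in
\eqref{eq:prod} is then at most $\exp(-kq/96)\le\exp(-k\min(k,r)/192)$. This
completes the proof of Theorem~\ref{thm:sparse}. \qed

\begin{remark}
The constant is much better for long rows. The density of $\Gamma$ is at most
$2^{(q+1)/2}$ times that of a GOE matrix with diagonal variance $2$, and a
compression of a GOE matrix is again GOE. So \cite{BG,DM} give
$\pi_q\le3^{-q^2/4+o(q^2)}$.
\end{remark}

\subsection{Comparison between row sparsity and column sparsity}
Compare the input with $k$ blocks $L_1$ and the input with one block $L_k$.
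They have the same dimensions and the same $k$ smallest singular values. They
also have the same parameters in the column model of \cite{GF}: no dense
column, at most two non-zero elements per column, and largest element $1$. Yet
in the limit the first completes with probability $2^{-k}$, and the second with
probability at most $3^{-k^2/4+o(k^2)}$. By Theorem~\ref{thm:sparse}(i), the
second is as bad as any dense input of numerical corank $k$, up to the constant
in the exponent.

\section{Conclusions}
\label{sec:concl}
For large sketches and high precision, RCholeskyQR2 completes with the
probability that $C+\uu\sqrt s\,N$ is positive definite. The Gaussian matrix
$N$ has the sparsity pattern of $X^{\top}X$, although the sketch and its Gram
matrix are dense. At numerical corank $k$, the worst-case exponent therefore
grows from order $k$ to order $k^2$ as the rows fill in. Two questions remain
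open. We do not know whether $e^{-k/24}$ in Theorem~\ref{thm:sparse}(ii) can be
replaced by $2^{-k}$. We also do not know whether \eqref{eq:law} holds under a
condition on $m$ and $\uu$ that is mild enough for double precision.

\end{document}
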